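# Understanding InfoNCE as Robust Optimization via Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. proved that the InfoNCE loss of contrastive learning (CL) is equivalent to distributionally robust optimization (DRO) over a Kullback–Leibler ball of negative distributions, with the temperature as a Lagrange multiplier. We give a short, self-contained proof. Earlier arguments invoke strong duality or look for an exponential tilt whose divergence equals the radius. We take the tilt whose *mean equals the dual infimum*. The definition of that infimum then forces the tilt to lie in the ball. The proof needs no duality theorem, no differentiation of an objective, and no asymptotic analysis of the divergence. It gives a worst-case distribution and optimal multipliers for every positive radius.

## 1 Introduction

Contrastive learning trains a similarity score to rank an anchor's positive partner above randomly drawn negatives, most often through the InfoNCE loss [2]. Wu et al. [1, Theorem 3.2] explain its tolerance to biased negatives by identifying it with a robust objective, CL-DRO. There an adversary may replace the negative distribution by any distribution within KL divergence $\eta$.

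Their proof uses strong duality in a function space, an interchange of maximization and integration, and a convex conjugate. The known direct proof [7, 8] avoids these tools, but it has to determine which radii exponential tilting can reach. This leaves two questions: *1) Can a worst-case distribution be found without solving an equation for its divergence? 2) Does the same argument cover radii that no tilt reaches?*

We answer both positively. Let $v$ be the infimum of the usual exponential upper bounds on the adversary's payoff. Any tilt with mean $v$ is automatically feasible, hence optimal. If the score exceeds $v$ with positive probability, the intermediate value theorem supplies such a tilt. If it does not, the same inequality shows that we may condition on the score being equal to $v$.

The complete proof is in Appendix A.1. It uses only the inequality $u\log u\ge u-1$, dominated convergence, the intermediate value theorem, and a convergent subsequence of real numbers.

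## 2 Related Work

**Contrastive Learning and DRO.** The theorem and the CL-DRO objective are those of Wu et al. [1]. Qiu et al. [3] had earlier derived a contrastive loss with one temperature per anchor from a KL constraint, also by Lagrangian duality.

**Worst-Case Expectations over KL Balls.** The underlying formula is the dual representation of the entropic value-at-risk [4]. Hu and Hong [5] treat it in DRO, including the zero multiplier, and Ahmadi-Javid and Pichler [6] describe the maximizing densities. Recent derivations still appeal to Slater's condition [10].

The closest work is that of Breuer and Csiszár [7, 8]. They choose a tilt by matching its divergence to the radius, and they use a conditional distribution for large radii. They also observe that the problem is inverse to entropy minimization under a mean constraint, and that its value is the slope of a tangent to the cumulant generating function [8, Section 4 and Remark 1]. Dupuis et al. [9, Proposition 3] give a related analysis of the dual problem. Our argument can be seen as running the tangent picture backwards, starting from the slope.

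**Exponential Tilting.** Identity (7) below is the classical identity behind the Gibbs (Donsker–Varadhan) variational principle [11]. See Dymetman [12] for a recent account of such identities. Tilting to a prescribed mean is Cramér's change of measure [13] and underlies minimum discrimination information [14]. Forré [15, Proposition 3.8] gives a full treatment of the mean-constrained problem.

None of these ingredients is new. Our contribution is to prescribe the dual infimum as the mean, so that its definition proves feasibility. We have not found this arrangement in earlier work.

## 3 Contrastive Learning as DRO via Mean Matching

We first explain the idea, then state the theorem, and finally discuss what it says about the temperature.

**Notation.** Anchors $x$ have law $P_X$. Given $x$, positives have law $P_0$ and negatives have law $Q_0$, on an arbitrary measurable space. Fix a model $\theta$ and an anchor $x$. Write $f=f_\theta(x,\cdot)$ for the score, $\mathbb E=\mathbb E_{Q_0}$, and $m=\mathbb E_{P_0}[f]$, which we take to be finite. The InfoNCE loss at temperature $\tau>0$ is

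$$
\ell_\tau(x)=-\frac m\tau+\log\mathbb E\,e^{f/\tau},\qquad \mathcal L_{\rm InfoNCE}(\theta,\tau)=\mathbb E_{P_X}[\ell_\tau].
$$

Similarities on a hypersphere, as in [1], are bounded. We assume only

$$
\mathbb E|f|<\infty\quad\text{and}\quad \mathbb E\,e^{tf}<\infty\ \text{ for all }t>0. \tag{A}
$$

Let $\phi(u)=u\log u-u+1$, with $0\log0=0$. It is nonnegative and vanishes only at $u=1$. A distribution $Q$ with density $L=dQ/dQ_0$ has $D_{\rm KL}(Q\|Q_0)=\mathbb E[L\log L]=\mathbb E\phi(L)$. The divergence is infinite if there is no density. For a radius $\eta>0$, put

$$
g(\alpha)=\alpha\eta+\alpha\log\mathbb E\,e^{f/\alpha},\qquad v=\inf_{\alpha>0}g(\alpha).
$$

### 3.1 Motivation

Each $g(\alpha)$ is an upper bound for $\mathbb E_Qf$ on the ball. The real task is to find a $Q$ in the ball with $\mathbb E_Qf=v$.

Let $Q_t$ have density proportional to $e^{tf}$, where $t>0$. Its divergence is $t\,\mathbb E_{Q_t}f-\log\mathbb E e^{tf}$, so $g(1/t)\ge v$ says exactly that

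$$
D_{\rm KL}(Q_t\|Q_0)\le \eta+t\,(\mathbb E_{Q_t}f-v). \tag{1}
$$

Thus a tilt cannot leave the ball before its mean passes $v$, and it is enough to match the mean.

### 3.2 Understanding the Equivalence from Mean Matching

**Definition 3.1 (CL-DRO [1]).** Set

$$
\ell_{\rm DRO}(x)=-m+\sup_{D_{\rm KL}(Q\|Q_0)\le\eta}\mathbb E_Qf,\qquad \mathcal L_{\text{CL-DRO}}(\theta)=\mathbb E_{P_X}[\ell_{\rm DRO}].
$$

On $\mathcal D=\{L\ge0:\mathbb E\phi(L)<\infty\}$, the Lagrangian is

$$
J(L,\alpha,\beta)=\mathbb E[fL]-\alpha\big(\mathbb E\phi(L)-\eta\big)+\beta\big(\mathbb EL-1\big).
$$

**Theorem 3.2 (Equivalence of CL-DRO and InfoNCE).** *Assume (A) and let $\eta>0$. Then*

$$
\max_{D_{\rm KL}(Q\|Q_0)\le\eta}\mathbb E_Qf\;=\;\min_{\alpha\ge0,\ \beta\in\mathbb R}\ \sup_{L\in\mathcal D}J(L,\alpha,\beta)\;=\;v. \tag{2}
$$

*The maximum and the minimum are attained. For every minimizing pair $(\alpha^*,\beta^*)$, the inner supremum is attained as well. If $\alpha^*>0$, then*

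$$
\ell_{\rm DRO}(x)=\alpha^*\ell_{\alpha^*}(x)+\alpha^*\eta, \tag{3}
$$

*and the unique worst-case density is $e^{f/\alpha^*}/\mathbb E e^{f/\alpha^*}$. If $\alpha^*=0$, then (3) holds with its right side read as the limit at temperature zero.*

Appendix A.1 gives the proof. It applies unchanged if $\mathcal D$ is restricted to probability densities.

For bounded, jointly measurable scores, averaging over anchors gives

$$
\mathcal L_{\text{CL-DRO}}(\theta)=\mathbb E_{P_X}\Big[\inf_{\tau>0}\tau\,(\ell_\tau+\eta)\Big]\qquad\text{for every }\theta. \tag{4}
$$

So minimizing CL-DRO is the same problem as minimizing scaled InfoNCE with the optimal multipliers as temperatures. When the anchors share a multiplier $\alpha^*$, this is the formula displayed in [1],

$$
\mathcal L_{\text{CL-DRO}}=\alpha^*\mathcal L_{\rm InfoNCE}+\text{Constant},\qquad \text{Constant}=\alpha^*\eta.
$$

### 3.3 Understanding $\tau$ from Mean Matching

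**A. What the multiplier depends on.** The proof in [1] also omits the average over anchors and defines $\alpha^*$ by minimizing $g$. Its notation $\alpha^*(\eta)$ leaves two facts implicit.

First, the multiplier can vanish. Let $f$ take the values $0$ and $1$ with equal probability, and let $\eta\ge\log2$. Then $v=1<g(\alpha)$ for every $\alpha>0$.

Second, the multiplier depends on the scores, and so on $x$ and $\theta$. For the scores $cf$ with $0<c\le1$, the worst-case mean is linear in $c$, whereas $\tau\log\mathbb E e^{cf/\tau}$ is strictly convex in $c$. Hence no fixed temperature and constant give (3) for all scores.

**B. One temperature for all anchors.** A single temperature is exact if the anchors share their divergence budget. Let $\overline{\mathcal L}(\theta)$ be the supremum of $\mathbb E_{P_X}[-m+\mathbb E[fL]]$ over jointly measurable $L(x,y)\ge0$ with $\mathbb EL(x,\cdot)=1$ for each $x$ and $\mathbb E_{P_X}\mathbb E\phi(L)\le\eta$.

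**Theorem 3.3.** *For bounded, jointly measurable scores,*

$$
\overline{\mathcal L}(\theta)=\inf_{\tau>0}\tau\big(\mathcal L_{\rm InfoNCE}(\theta,\tau)+\eta\big). \tag{5}
$$

*Suppose that $\theta^*$ minimizes $\overline{\mathcal L}$ and that the infimum for $\theta^*$ is attained at $\tau^*$. Then $\theta^*$ minimizes $\mathcal L_{\rm InfoNCE}(\cdot,\tau^*)$, and every minimizer of that loss minimizes $\overline{\mathcal L}$.*

The proof, in Appendix A.2, is an averaged form of (1).

**C. Scores with heavier tails.** If InfoNCE is infinite at low temperatures, a worst-case distribution need not exist [8, Proposition 3]. The equivalence of the losses still holds.

**Corollary 3.4.** *Suppose that $\mathbb E|f|<\infty$ and $\mathbb E e^{tf}<\infty$ for some $t>0$. Then (2) holds with a supremum on the left, and the minimum is attained. Identity (3) holds for every minimizing pair, with the same convention at zero.*

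Appendix A.3 deduces this by truncation.

## 4 Relations to Earlier Proofs

The upper bound $\mathbb E_Qf\le v$ is easy in every approach. The proofs differ in how they show that it is sharp.

**No duality theorem is needed.** Lagrangian proofs such as [1, 10] take sharpness from a general strong duality theorem, and existence of a worst-case distribution is a further matter. Here one construction gives both.

**The range of the divergence is not needed.** Put $\Lambda(t)=\log\mathbb E e^{tf}$. The direct route [7–9] solves

$$
t\Lambda'(t)-\Lambda(t)=\eta.
$$

To know when a root exists, it finds the limit of the left side as $t\to\infty$, which is typically a difference of two divergent terms. Under (A), the limit is $-\log Q_0(f=\operatorname{ess\,sup}f)$. Establishing this has to cover an atom at the top, a finite top without an atom, and an unbounded score.

We instead solve

$$
\mathbb E\big[(f-v)\,e^{t(f-v)}\big]=0.
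$$

This equation has no logarithm or normalization. Whenever we need a root, its left side is bounded below by a line of positive slope. The critical radius and the essential supremum never appear.

**The dual minimizer is not needed in advance.** One can also minimize $g$, differentiate at an interior minimizer, and analyze $g$ near zero separately. Our construction uses only $g\ge v$. The multipliers come afterwards from one limit, which treats $\alpha^*=0$ and $\alpha^*>0$ alike.

## 5 Conclusion and Limitations

Centering the score at the dual infimum reduces the equivalence of CL-DRO and InfoNCE to one application of the intermediate value theorem. The divergence constraint then holds by the definition of the infimum.

There are two limitations: 1) The argument relies on the logarithm of a KL tilt being affine in the score, and we make no claim for other $\phi$-divergences. 2) The gain is in the proof. The duality formula is classical, and since $v$ is itself an infimum, mean matching does not give a faster way to compute the temperature.

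## A Appendix of Proofs

### A.1 Proof of Theorem 3.2

Call $L\ge0$ *feasible* if $\mathbb EL=1$ and $\mathbb E\phi(L)\le\eta$. By the definition of $J$,

$$
\mathbb E[fL]\le J(L,\alpha,\beta)\qquad\text{for feasible }L,\ \alpha\ge0,\ \beta\in\mathbb R. \tag{6}
$$

**Step 1: The upper bound.** For $\alpha>0$, set $L_\alpha=e^{f/\alpha}/\mathbb E e^{f/\alpha}$ and $\beta_\alpha=\alpha\eta-g(\alpha)$, so that $f+\beta_\alpha=\alpha\log L_\alpha$. Integrating the pointwise identity $L\log L_\alpha-\phi(L)=L_\alpha-1-L_\alpha\phi(L/L_\alpha)$ gives

$$
J(L,\alpha,\beta_\alpha)=g(\alpha)-\alpha\,\mathbb E\big[L_\alpha\phi(L/L_\alpha)\big]\le g(\alpha)\qquad(L\in\mathcal D), \tag{7}
$$

with equality exactly when $L=L_\alpha$ almost surely. By (6), every feasible $L$ has $\mathbb E[fL]\le v$. Taking $L=1$ in (7) gives $\mathbb Ef+\alpha\eta\le g(\alpha)$, so $v$ is finite and $\mathbb Ef\le v$.

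**Step 2: Matching the mean.** Put $h=f-v$. Then $\mathbb Eh\le0$, and the definition of $v$ gives

$$
\mathbb E\,e^{th}\ge e^{-\eta}\qquad(t\ge0). \tag{8}
$$

Choose a weight $w$ as follows.

- If $Q_0(h>0)>0$, consider the continuous function $t\mapsto\mathbb E[he^{th}]$. It is nonpositive at $0$ and is at least $\mathbb Eh+t\,\mathbb E[h^2\mathbf 1_{\{h>0\}}]$, so it has a zero $t\ge0$. Take $w=e^{th}$.
- Otherwise $h\le0$ almost surely. Take $w=\mathbf 1_{\{h=0\}}$, the bounded limit of $e^{th}$ as $t\to\infty$.

In both cases $\mathbb E[hw]=0$ and $\mathbb E[w\log w]=0$, while (8) gives $\mathbb Ew\ge e^{-\eta}$. Hence the density $L^*=w/\mathbb Ew$ satisfies

$$
\mathbb E[fL^*]=v,\qquad \mathbb E[L^*\log L^*]=-\log\mathbb Ew\le\eta.
$$

The maximum in (2) is therefore attained and equals $v$.

**Step 3: The multipliers.** By (6), $J(L^*,\alpha,\beta)\ge v$ for all $\alpha\ge0$ and $\beta$. Choose $\alpha_n>0$ with $g(\alpha_n)\to v$. Since $\alpha_n\eta\le g(\alpha_n)-\mathbb Ef$, a subsequence converges to some $a\ge0$. Along it, (7) gives

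$$
J(L,a,a\eta-v)\le v\qquad(L\in\mathcal D).
$$

So the minimum in (2) is attained and equals $v$. At every minimizing pair, $L^*$ attains the inner supremum.

Now let $(\alpha^*,\beta^*)$ be any minimizing pair. For positive $\alpha\ge\alpha^*$, use $\mathbb EL_\alpha=1$ and $\phi\ge0$ to get

$$
v\le g(\alpha)=J(L_\alpha,\alpha,\beta^*)\le J(L_\alpha,\alpha^*,\beta^*)+(\alpha-\alpha^*)\eta\le v+(\alpha-\alpha^*)\eta. \tag{9}
$$

Thus $v=g(\alpha^*)$, read as a limit if $\alpha^*=0$. Subtracting $m$ gives (3). If $\alpha^*>0$, then by (6) every worst-case density gives equality in (7) at $\alpha^*$, so it equals $L_{\alpha^*}$. ∎

*Integrability.* For bounded $f$, all the integrals above are finite. Under (A), the bound $|f|e^{tf}\le|f|+e^{(T+1)f}$ for $0\le t\le T$ shows that $L_\alpha\in\mathcal D$. The same bound for $h$ gives the continuity in Step 2 by dominated convergence. Every $L\in\mathcal D$ is integrable because $\phi$ grows superlinearly. The pointwise identity in Step 1 bounds $fL$ above by an integrable function. So $\mathbb E[fL]$ is defined in $[-\infty,\infty)$, and (7) holds with the value $-\infty$ allowed.

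### A.2 Proof of Theorem 3.3

Let $\bar v=\inf_{\alpha>0}\mathbb E_{P_X}[g(\alpha)]$. Averaging (7) shows that every admissible $L$ has $\mathbb E_{P_X}\mathbb E[fL]\le\bar v$.

Tilt every anchor by the same $t\ge0$, and put $d(t)=\mathbb E_{P_X}\mathbb E_{Q_t}f-\bar v$. This function is continuous by bounded convergence, and $d(0)\le0$. As in (1), the definition of $\bar v$ gives

$$
0\le\mathbb E_{P_X}D_{\rm KL}(Q_t\|Q_0)\le\eta+t\,d(t).
$$

If $d$ has a zero, the corresponding tilt is admissible and attains $\bar v$. Otherwise $d<0$ everywhere, so every tilt is admissible, and $d(t)\ge-\eta/t\to0$. In either case the supremum is $\bar v$. Subtracting $\mathbb E_{P_X}m$ proves (5).

Put $F(\theta)=\tau^*(\mathcal L_{\rm InfoNCE}(\theta,\tau^*)+\eta)$. For every $\theta$,

$$
F(\theta)\ge\overline{\mathcal L}(\theta)\ge\overline{\mathcal L}(\theta^*)=F(\theta^*).
$$

Both claims about minimizers follow. ∎

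### A.3 Proof of Corollary 3.4

Let $V$ be the supremum of $\mathbb E[fL]$ over feasible $L$. Inequality (7) holds whenever $g(\alpha)<\infty$, so $\mathbb Ef\le V\le v<\infty$. By (6), $\sup_LJ(L,\alpha,\beta)\ge V$ for all $\alpha\ge0$ and $\beta$.

The scores $f_n=\min(f,n)$, $n\ge1$, satisfy (A). Write $J_n,g_n,v_n$ for the corresponding objects. Theorem 3.2 gives $v_1\le v_n\le V$, and Step 3 supplies $a_n\ge0$ with

$$
J_n(L,a_n,a_n\eta-v_n)\le V\qquad(L\in\mathcal D).
$$

Taking $L=1$ gives $a_n\eta\le V-\mathbb Ef_1$, so a subsequence of these multiplier pairs converges. Also $\mathbb E[f_nL]\to\mathbb E[fL]$, by monotone convergence of the positive parts. The limiting pair therefore has $\sup_LJ\le V$. Hence the minimum in (2) is attained and equals $V$.

Let $(\alpha^*,\beta^*)$ be any minimizing pair, and let $\alpha\ge\alpha^*$ be positive. Repeat the upper estimate in (9) with the tilt of $f_n$, using $J_n\le J$. It gives $g_n(\alpha)\le V+(\alpha-\alpha^*)\eta$. By monotone convergence,

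$$
V\le v\le g(\alpha)\le V+(\alpha-\alpha^*)\eta.
$$

Take $\alpha=\alpha^*$, or let $\alpha\downarrow0$ if $\alpha^*=0$. This yields $V=v$ and (3). ∎
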